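# A short proof of the Jackson inequality for multivariate neural network operators with q-deformed and λ-parametrized hyperbolic tangent activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Anastassiou's Jackson type inequality for the normalized neural network operators induced by the $q$-deformed and $\lambda$-parametrized hyperbolic tangent. It covers all continuous Banach space valued functions on a box in $\mathbb R^N$, all $N\in\mathbb N$ and all $q,\lambda>0$. Log-concavity of the density compares the error directly with the normalizing sum, so no tail estimate and no lower bound for that sum are needed. The resulting inequality is stronger than the original. For the quasi-interpolation, Kantorovich and quadrature operators, acting on bounded continuous functions on $\mathbb R^N$, we prove the published inequalities with a factor $N$ in the exponential term. Without this factor they fail, for suitable parameters, in every dimension $N\ge2$. The corresponding multilayer estimates follow.

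## 1. Introduction

Following Chen and Cao [4], Anastassiou estimated the error of sigmoidal neural network operators by separating the nodes near the point of evaluation from the distant ones; see for example [1]. In [2] he treats a deformed hyperbolic tangent. The principal estimate there, [2, Theorem 3.1], concerns the normalized operators $A_n$ and continuous functions on a box in $\mathbb R^N$. For $0<\beta<1$ and $n^{1-\beta}>2$ it reads

$$
\|A_nf-f\|_\infty\le \Delta(q)^N\Big[\omega_1(f,n^{-\beta})+2Te^{-2\lambda n^{1-\beta}}\|f\|_\infty\Big]. \tag{1}
$$

The notation is recalled in Section 2. The argument in [2] goes through a study of the shape of the density, an exponential tail bound, and a lower bound for the normalizing sum.

The simplest earlier method known to us is the moment method of Costarelli and Spigler [6], [7]. Coroianu, Costarelli and Kadak [5] obtained modulus of continuity estimates for these operators and reduced the multivariate case to the univariate one. See [9] for a recent use of kernel moments. On a box, this method treats a quotient in two steps. The numerator is bounded through the decay of the density and a uniform estimate of its discrete first moment. The denominator is bounded through the monotonicity of the density and the choice of a nearby node.

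We replace both steps by one counting argument, Lemma 2.1, which bounds the numerator by a multiple of the denominator. The only properties used are that the density is log-concave and that its integer translates sum to one. We obtain

$$
\|A_nf-f\|_\infty\le NK\,\omega_1(f,1/n),\qquad K=\frac{2\cosh2\lambda+q+q^{-1}}{\sinh2\lambda}.
$$

Since $NK\le\Delta(q)^N$, this gives (1) with its exact constants, even with the exponential term deleted. The whole proof consists of (2)–(6), Lemma 2.1 and the few lines after Theorem 3.1.

The order $\omega_1(f,1/n)$ and the reduction to one coordinate belong to the moment method and are not new. Inequality (4) below is the classical "new better than used" inequality for log-concave functions, cf. [3]. Counting the points of a path and reversing the order of summation is familiar from discrete Poincaré inequalities, cf. [8]. Our contribution is to use these two devices to remove the separate estimates.

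We also consider the operators $B_n,C_n,D_n$ on $\mathbb R^N$. Their estimates, [2, Theorems 3.3–3.5], are collected together with (1) in [2, Theorem 3.7]. **These three estimates are false as printed when $N\ge2$**, for instance at $q=1$, $\lambda=1/20$. We prove them as printed for $N=1$, and for general $N$ with $NT$ in place of $T$. No smaller multiple of $T$ works for all parameters. The high order result [2, Theorem 3.2] is a separate statement and is not discussed. None of our proofs relies on a result from the references.

## 2. About the density function and the operators

Fix $q,\lambda>0$ and put $c=\frac12\ln q$. The activation function is

$$
g(x)=\frac{e^{\lambda x}-qe^{-\lambda x}}{e^{\lambda x}+qe^{-\lambda x}}=\tanh(\lambda x-c),
$$

and the density $M=M_{q,\lambda}$ is

$$
M(x)=\frac{g(x+1)-g(x-1)}4=\frac{\sinh2\lambda}{4\cosh(\lambda x-c+\lambda)\cosh(\lambda x-c-\lambda)}. \tag{2}
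$$

Thus $0<M<\frac12$ and $M_{1/q,\lambda}(x)=M(-x)$. The first expression in (2) telescopes and $g(\pm\infty)=\pm1$, so

$$
\sum_{k\in\mathbb Z}M(y-k)=1,\qquad y\in\mathbb R. \tag{3}
$$

The second expression shows that $\ln M$ is concave, because $\ln\cosh$ is convex. Hence

$$
M(0)M(s+t)\le M(s)M(t)\qquad\text{whenever } st\ge0. \tag{4}
$$

Indeed, $s$ and $t$ are convex combinations of $0$ and $s+t$ with interchanged weights, and we add the two concavity inequalities.

The constants that we need are

$$
K=\frac1{M(0)},\qquad T=\max\{q,q^{-1}\}e^{4\lambda},\qquad
\Delta(q)=\max\Big\{\frac1{M_{q,\lambda}(\lambda_q)},\frac1{M_{1/q,\lambda}(\lambda_{1/q})}\Big\}. \tag{5}
$$

In [2], $\lambda_q$ and $\lambda_{1/q}$ are suitably large numbers exceeding $1$. Here they may be any positive numbers. Concavity of $\ln M$ gives $M(0)\ge\min\{M(\lambda_q),M(-\lambda_{1/q})\}$, so $2<K\le\Delta(q)$. As $N\le2^{N-1}$, we get

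$$
NK\le K^N\le\Delta(q)^N. \tag{6}
$$

The key step is the following.

**Lemma 2.1.** *Let $I\subseteq\mathbb R$ be an interval and $y\in I$. Then*

$$
\sum_{k\in I\cap\mathbb Z}\big\lceil|y-k|\big\rceil\,M(y-k)\le K\sum_{l\in I\cap\mathbb Z}M(y-l).
$$

**Proof.** Let $k\in I\cap\mathbb Z$. The closed segment joining $y$ to $k$ contains exactly $\lceil|y-k|\rceil$ integers $l\ne y$. Each of them lies in $I$ and satisfies $M(y-k)\le KM(y-l)M(l-k)$, by (4). Therefore

$$
\big\lceil|y-k|\big\rceil\,M(y-k)\le K\sum_{l\in I\cap\mathbb Z}M(y-l)M(l-k).
$$

Sum over $k\in I\cap\mathbb Z$ and use $\sum_kM(l-k)\le1$, which follows from (3). ∎

We turn to the operators. Let $(X,\|\cdot\|)$ be a Banach space, and let $Y=\prod_{i=1}^NI_i$ be either a box $\prod_{i=1}^N[a_i,b_i]$ or $\mathbb R^N$. Write $|\cdot|_\infty$ for the maximum norm of $\mathbb R^N$. Let $C_B(Y,X)$ be the space of bounded continuous functions, with the supremum norm $\|\cdot\|_\infty$.

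**Definition 2.1.** Put $Z(x)=\prod_{i=1}^NM(x_i)$ and, for $n\in\mathbb N$, $J=nY\cap\mathbb Z^N$. As in [2], we always assume $J\neq\emptyset$. For $x\in Y$ and $k\in J$ set

$$
p_k(x)=\frac{Z(nx-k)}{\sum_{l\in J}Z(nx-l)}=\prod_{i=1}^N\frac{M(nx_i-k_i)}{\sum_{l_i\in nI_i\cap\mathbb Z}M(nx_i-l_i)}. \tag{7}
$$

These weights are positive and sum to $1$. On a box, the *normalized operator* is

$$
A_n(f,x)=\sum_{k\in J}p_k(x)f(k/n).
$$

On $\mathbb R^N$ we have $p_k(x)=Z(nx-k)$ by (3), and the other three operators have the form

$$
L_n(f,x)=\sum_{k\in\mathbb Z^N}Z(nx-k)\,l_{nk}(f),\qquad l_{nk}(f)=\int_{[0,1]^N}f\Big(\frac{k+u}n\Big)\,d\mu(u). \tag{8}
$$

Here the probability measure $\mu$ is

- the unit mass at $0$, for the *quasi-interpolation operator* $B_n$;
- Lebesgue measure, for the *Kantorovich operator* $C_n$;
- a measure carried by the points $(j_1/\theta_1,\dots,j_N/\theta_N)$, with fixed $\theta\in\mathbb N^N$ and integers $0\le j_i\le\theta_i$, for the *quadrature operator* $D_n$.

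**Definition 2.2.** For $f\in C_B(Y,X)$ and $\delta>0$, let

$$
\omega_1(f,\delta)=\sup\{\|f(s)-f(t)\|:\ s,t\in Y,\ |s-t|_\infty\le\delta\}.
$$

Dividing the segment from $s$ to $t$ into equal parts gives

$$
\|f(s)-f(t)\|\le\big\lceil|s-t|_\infty/\delta\big\rceil\,\omega_1(f,\delta). \tag{9}
$$

## 3. Multivariate neural network approximations

We begin with the main result.

**Theorem 3.1.** *Let $Y\subset\mathbb R^N$ be a box, $f\in C(Y,X)$ and $q,\lambda>0$. Let $n\in\mathbb N$ with $nY\cap\mathbb Z^N\ne\emptyset$. Then*

$$
\|A_nf-f\|_\infty\le NK\,\omega_1(f,1/n). \tag{10}
$$

*In particular, (1) holds for every $0<\beta<1$, and $A_nf\to f$ pointwise and uniformly.*

**Proof.** Let $x\in Y$. By (9) with $\delta=1/n$, bounding a maximum by a sum,

$$
\|A_n(f,x)-f(x)\|\le\sum_{k\in J}p_k(x)\|f(k/n)-f(x)\|
\le\omega_1(f,1/n)\sum_{i=1}^N\sum_{k\in J}p_k(x)\big\lceil|nx_i-k_i|\big\rceil.
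$$

In the $i$-th inner sum, each factor of (7) with index other than $i$ sums to $1$. What remains is at most $K$, by Lemma 2.1 with $I=nI_i$ and $y=nx_i$. This proves (10).

Inequality (1) follows from (6) and $1/n\le n^{-\beta}$. The convergence follows from the uniform continuity of $f$. ∎

Next we pass to the whole space.

**Notation 3.1.** For $0<\beta<1$ put $r=n^{1-\beta}$, $E_n=Te^{-2\lambda r}$, and

$$
\varphi(n)=\begin{cases}n^{-\beta},&L_n=B_n,\\ n^{-1}+n^{-\beta},&L_n=C_n,\ D_n.\end{cases}
$$

**Theorem 3.2.** *Let $f\in C_B(\mathbb R^N,X)$, $q,\lambda>0$, $0<\beta<1$ and $n\in\mathbb N$. Let $L_n$ be $B_n$, $C_n$ or $D_n$. Then*

1)
$$
\|L_nf-f\|_\infty\le(NK+1)\,\omega_1(f,1/n), \tag{11}
$$

2)
$$
\|L_nf-f\|_\infty\le\omega_1(f,\varphi(n))+2NTe^{-2\lambda n^{1-\beta}}\|f\|_\infty. \tag{12}
$$

*If $f$ is also uniformly continuous, then $L_nf\to f$ uniformly.*

**Proof.** 1) Lemma 2.1 allows $I=\mathbb R$, so the proof of (10) applies unchanged to $B_n$. It remains to note that $\|l_{nk}(f)-f(k/n)\|\le\omega_1(f,1/n)$. The assertion on convergence follows.

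2) Put $h(t)=\frac12(1-g(t))=(1+q^{-1}e^{2\lambda t})^{-1}$, a decreasing function. Telescoping gives $\sum_{j\ge0}M(t+j)=\frac12(h(t-1)+h(t))$. For $y\in\mathbb R$ and $s>0$, the least of the numbers $y-k$ exceeding $s$ lies in $(s,s+1]$. Hence

$$
h(s+1)\le\sum_{k:\ y-k>s}M(y-k)\le h(s-1). \tag{13}
$$

The same holds for the sum over $y-k<-s$, with $q$ replaced by $1/q$ in $h$.

Fix $x\in\mathbb R^N$, and write $\rho_k=|nx-k|_\infty$ and $Q=\max\{q,q^{-1}\}$. Adding the two tails of each coordinate and using (3), we find

$$
P(s):=\sum_{k:\ \rho_k>s}Z(nx-k)\le\frac{2N}{1+Q^{-1}e^{2\lambda(s-1)}}. \tag{14}
$$

Use $1+z\ge z$ at $s=r$, and $1+z\ge2\sqrt z$ at $s=2r$. This gives

$$
P(r)\le2NE_n,\qquad P(2r)\le NE_n. \tag{15}
$$

Let $\omega=\omega_1(f,\varphi(n))$, $F=\|f\|_\infty$, $v=\min\{\omega,F\}$ and $d_k=\|l_{nk}(f)-f(x)\|$. We always have $d_k\le2F$. If $\rho_k\le jr$ with $j\in\{1,2\}$, then the points sampled by $l_{nk}$ lie within $j\varphi(n)$ of $x$, so $d_k\le j\omega$ by (9). Thus $d_k\le\omega$ for $\rho_k\le r$, and $d_k\le2v\le\omega+v$ for $\rho_k\le2r$. In all cases,

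$$
d_k\le\omega+v\,\mathbf 1_{\{\rho_k>r\}}+2(F-v)\,\mathbf 1_{\{\rho_k>2r\}}.
$$

Multiplying by $Z(nx-k)$ and summing, we obtain from (15)

$$
\|L_n(f,x)-f(x)\|\le\omega+2NE_nv+2NE_n(F-v)=\omega+2NE_nF.\qquad∎
$$

For $N=1$, (12) is exactly the estimate of [2, Theorems 3.3–3.5]. For $N\ge2$ those theorems omit the factor $N$. We now show that it is necessary.

**Theorem 3.3.** *Let $X=\mathbb R$, $q=1$, $\lambda>0$, $0<\beta<1$ and $0<\kappa<Ne^{-10\lambda}$. Let $L_n$ be $B_n$, $C_n$ or $D_n$. For every sufficiently large $n$ there is a bounded uniformly continuous $f$ on $\mathbb R^N$ such that*

$$
\|L_nf-f\|_\infty>\omega_1(f,\varphi(n))+2\kappa Te^{-2\lambda n^{1-\beta}}\|f\|_\infty.
$$

**Proof.** Fix $x$ with irrational coordinates and write $\varphi=\varphi(n)$. By (8), $L_n(f,x)=\int f\,d\nu$ for a probability measure $\nu$ with $\nu(\{x\})=0$.

For $\varepsilon>0$, let $\psi_\varepsilon$ equal $-1$ at $0$, equal $0$ on $[\varepsilon,\varphi+\varepsilon]$ and equal $1$ on $[\varphi+2\varepsilon,\infty)$, with linear interpolation in between. The Lipschitz function $f_\varepsilon(t)=\psi_\varepsilon(|t-x|_\infty)$ has $\|f_\varepsilon\|_\infty=1$. It never takes values of opposite signs at points within distance $\varphi$ of each other, so $\omega_1(f_\varepsilon,\varphi)\le1$. By dominated convergence,

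$$
\lim_{\varepsilon\downarrow0}\big(L_n(f_\varepsilon,x)-f_\varepsilon(x)\big)=1+\nu\{t:|t-x|_\infty>\varphi\}\ge1+P(r+2).
$$

For the last inequality, note that if $\rho_k>r+2$, then every point sampled by $l_{nk}$ is farther than $(r+1)/n\ge\varphi$ from $x$.

The lower bound in (13) and the product form of $Z$ give, as $n\to\infty$,

$$
P(r+2)\ge1-\big(1-2h(r+3)\big)^N\sim2Ne^{-2\lambda(r+3)}=2Ne^{-10\lambda}E_n.
$$

So $P(r+2)>2\kappa E_n$ for all large $n$. For such $n$, take $f=f_\varepsilon$ with $\varepsilon$ small. ∎

**Remark 3.1.** (i) For $N\ge2$ and $\lambda=1/20$ we may take $\kappa=1$, which contradicts the printed estimates on $\mathbb R^N$. Letting $\lambda\downarrow0$ shows that $N$ is the least factor, independent of $q$ and $\lambda$, for which (12) holds.

(ii) The discrepancy comes from the tail bound $P(r)\le E_n$ of [2, (67)]. For $q=1$, (13) gives $\liminf_{n\to\infty}P(r)/E_n\ge2Ne^{-6\lambda}$. That bound therefore fails for small $\lambda$ even when $N=1$, which is why (15) uses two radii. The proof of Theorem 3.1 involves no tail bound and is unaffected.

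We finish with the multilayer estimates.

**Theorem 3.4.** *Let $L_n$ be one of the four families, let $f\in C_B(Y,X)$, and let $m_1\le\dots\le m_\ell$ be positive integers with $m_iY\cap\mathbb Z^N\ne\emptyset$ for all $i$. Let $\tau(n)$ denote the right side of (1) or (10) if $L_n=A_n$, and the right side of (11) or (12) otherwise. Then*

$$
\|L_{m_\ell}\cdots L_{m_1}f-f\|_\infty\le\sum_{i=1}^\ell\|L_{m_i}f-f\|_\infty\le\sum_{i=1}^\ell\tau(m_i)\le\ell\,\tau(m_1).
$$

*In particular, taking all $m_i=n$ gives $\|L_n^\ell f-f\|_\infty\le\ell\,\tau(n)$.*

**Proof.** The sum defining $A_nf$ is finite, and the series (8) converges locally uniformly by (14). So $L_nf$ is continuous. Its values are averages of values of $f$, so $L_n$ is a linear operator of norm at most $1$ on $C_B(Y,X)$. Now take norms in

$$
L_{m_\ell}\cdots L_{m_1}f-f=\sum_{i=1}^\ell L_{m_\ell}\cdots L_{m_{i+1}}(L_{m_i}f-f),
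$$

where the empty product is the identity. Apply Theorems 3.1 and 3.2, and use that $\tau$ is nonincreasing. ∎
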